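# Memory of the Data Association Filter and Validity of Collective Inference in Finite Ergodic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the optimal filter for a large number ($M$) of independent agents whose observations are anonymized at every time step. Each agent is a stationary, irreducible and aperiodic hidden Markov model in discrete time, with finite state and observation spaces. The data are generated by the model, and no positivity is assumed of the transition or emission probabilities. Two questions are answered for every such model.

First, the time that the filter needs to forget its initial condition, in expected total variation, is either $O(\log M)$, or of order $M$, or at least exponential in $M$. The case is determined by a finitely generated abelian group that depends only on the zero pattern of the model.

Second, consider collective inference on a sliding window whose length tends to infinity and is $o(\sqrt M)$. It agrees with the optimal estimate up to a root mean square error $o(M^{-1/2})$, uniformly in time, if and only if a certain rational matrix has no eigenvalue of modulus greater than one. In the remaining models, the optimal filter does strictly better because counts are integers. Small examples exhibit all the cases.

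## 1. Introduction

Many sensors report what a population did without reporting which agent did it. Examples are radar returns from several targets, counts at the gates of a building, and daily case counts in an epidemic. The optimal filter for such data averages over the possible associations between observations and agents [2], and there are $M!$ of these at each time.

Collective inference avoids the average. It estimates the empirical distribution of the hidden states by minimizing a K-L divergence, subject to the empirical distributions of the observations [3, 4]. A sliding window version appears in [5]. Kim, Taghvaei, Chen and Mehta [1] proposed to regard collective inference as the large-$M$ limit of data association, and built a feedback particle filter on its one-step version. Over a fixed horizon, this view is supported by large deviation and central limit arguments [4, 6]. A filter, however, runs indefinitely. One therefore needs to know how long the optimal filter remembers, and whether the limit holds uniformly in time.

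For a fixed $M$, the first question is that of filter stability. Stability can fail for an ergodic finite chain [7], and it is characterized qualitatively in [8]. Less is known about the dependence on $M$. Houssineau, Singh and Jasra [9] assume that the transition density lies between positive constants $\tau_-$ and $\tau_+$. They obtain the forgetting factor $1-(\tau_-/\tau_+)^M$, in a model that also allows clutter. The resulting bound on the memory is exponential in $M$. That stability can really be lost in high dimension was shown, for other models, by Rebeschini and van Handel [10].

The aim of this paper is to settle both questions for all finite, irreducible and aperiodic models, with stationary agents and data generated by the model. The answers are expressed through *invisible flows*, which are the changes to the movement of the population that leave every observed count unchanged.

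1. The periodic integer invisible flows define a group $\Gamma$. The memory is $O(\log M)$ if $\Gamma$ is trivial, of order $M$ if $\Gamma$ is nontrivial and torsion-free, and at least exponential if $\Gamma$ has torsion (Theorem 1). The last two cases occur even for models whose memory is $O(\log M)$ when the association is known.
2. The real invisible flows define a linear map $\Phi$. On growing windows of length $o(\sqrt M)$, collective inference is asymptotically optimal, uniformly in time, exactly when $\Phi$ has no eigenvalue of modulus greater than one (Theorem 2). Otherwise the limits $M\to\infty$ and $t\to\infty$ do not commute.

Several ingredients have classical origins. Integer moves that preserve observed margins are the basis of [11] and are used for collective models in [3]. The map $\Phi$ is the zero dynamics of geometric control theory [12], and related quotients occur for group codes [13]. Unstable zeros are known to limit the accuracy of linear filters [14]. Nonlinear predictors are known to beat linear ones for non-minimum phase sequences with discrete inputs [15]. To my knowledge, the two classifications are new.

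Section 2 formulates the problem. The memory of the optimal filter is classified in Section 3, and the comparison with collective inference is made in Section 4. Section 5 contains examples. The proofs are in the Appendix.

## 2. Problem formulation

### 2.1. Dynamic model

1. The state space $\mathcal X$, with $d$ elements, and the observation space $\mathcal Y$ are finite. An agent in state $x$ moves to $x'$ and emits $z$ with probability $p(e)$, where $e=(x,z,x')$. The set of *edges* is $\mathcal E=\{e:p(e)>0\}$, and $e^-=x$ is the origin of $e$. The discrete-time model of [1] is the case $p(e)=p(x'\mid x)\,o(z\mid x')$.

2. The transition matrix $P(x,x')=\sum_z p(x,z,x')$ is irreducible and aperiodic, with invariant law $\mu$. There are $M\ge2$ independent agents, each started from $\mu$.

3. At each time $t\ge1$, the $M$ observations are listed in an independent, uniformly random order. The data thus reduce to the counts $Y_t\in\mathbb Z^{\mathcal Y}$. The counts of the hidden states are denoted by $N_t\in\mathbb Z^{\mathcal X}$.

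These assumptions hold throughout. The Euclidean norm is $|\cdot|$, and $\|\cdot\|\in[0,1]$ is the total variation distance. The constants $c,C>0$ and $\rho\in(0,1)$ depend only on $p$ and may change from line to line.

### 2.2. Optimal filter with data association

The optimal filter is the conditional law of $N_t$ given $Y=(Y_1,\dots,Y_t)$. Its dependence on the initial condition is measured by
$$
\Delta_M(t)=\mathsf E\,\big\|\mathsf P(N_t\in\cdot\mid N_0,Y)-\mathsf P(N_t\in\cdot\mid Y)\big\| .
$$
The *memory* is $T_M=\inf\{t\ge1:\Delta_M(t)\le 1/4\}$. The optimal estimate of the empirical distribution, and its normalized risk, are
$$
\pi_t=\mathsf E[N_t/M\mid Y],\qquad R_M(t)=M\,\mathsf E|N_t/M-\pi_t|^2 .
$$
The factor $M$ is needed because even the constant estimate $\mu$ has error $O(M^{-1/2})$.

### 2.3. Collective inference problem

Let $\mathsf P_\ell$ be the law of $\ell$ consecutive edges of one stationary agent. Following [4, 5], solve
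$$
\text{minimize }\ \mathsf D(\tilde{\mathsf P}\mid\mathsf P_\ell)\quad\text{subject to}\quad \tilde{\mathsf P}(Z_s\in\cdot)=Y_s/M,\quad t-\ell<s\le t, \tag{1}
$$
where $Z_s$ is the observation at time $s$. The collective estimate $\pi_t^{\rm col}$ is the law of the final state under the minimizer. The window length is $\ell=\min(t,\ell_M)$, where
$$
\ell_M\to\infty,\qquad \ell_M=o(\sqrt M). \tag{2}
$$

## 3. Memory of the optimal filter

### 3.1. Invisible flows

For a vector in $\mathbb R^{\mathcal E}$, let $\partial^-$, $\lambda$ and $\partial^+$ denote its marginals on the origin, the observation and the destination. A *flow* of length $t$ is a sequence $w=(w_1,\dots,w_t)$ in $\mathbb R^{\mathcal E}$ with $\partial^+w_s=\partial^-w_{s+1}$. Negative entries are allowed. Its *states* are
$$
n_0(w)=\partial^-w_1,\qquad n_s(w)=\partial^+w_s ,
$$
and its *mass* is the common value of $\sum_e w_s(e)$. A flow is *invisible* if $\lambda w_s=0$ for all $s$.

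The numbers of agents using each edge form an integer flow $W$ of mass $M$, with $n_s(W)=N_s$ and $\lambda W_s=Y_s$. Two explanations of the same data differ by an integer invisible flow.

**Memory group:** Write $a\to_k b$ if an integer invisible flow of length $k$ leads from $a$ to $b$. Define the subgroups of $\mathbb Z^{\mathcal X}$
$$
U=\bigcup_{k\ge1}\{b:0\to_k b\},\qquad K=\bigcup_{k\ge1}\{a:a\to_k0\},\qquad \mathrm{Per}=\bigcup_{k\ge1}\{a:a\to_k a\},
$$
and set
$$
\Gamma=(\mathrm{Per}+U)/U .
$$
Thus $\Gamma$ consists of the discrepancies that can recur forever without being seen, modulo those that can be created from nothing without being seen. It is a finitely generated abelian group that depends only on $\mathcal E$. Its torsion subgroup is denoted by $\Gamma_0$, and $\theta=|\Gamma_0|$.

### 3.2. Classification

Let $\eta_M=(\log M)^3/\sqrt M$. Let $W'$ be a conditionally independent copy of $W$ given $Y$, with states $N'_s$. The following proposition shows that everything except a coset of $U$ is forgotten in logarithmic time. Its proof appears in Appendix A.4.

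**Proposition 1.** *For all $t\ge1$, $\Delta_M(t)\ge\mathsf P(N_t-N_t'\notin U)$. For all $t\ge C\log M$,*
$$
\Delta_M(t)\le\mathsf P(N_t-N_t'\notin U)+C\eta_M .
$$

The first main result describes how fast that coset is learned. It is proved in Appendix A.5.

**Theorem 1.** *Consider the model of Section 2.1.*

*(i) For all $t\ge1$,*
$$
1-\frac1\theta-Cte^{-cM}\ \le\ \Delta_M(t)\ \le\ 1-\frac1\theta+C\eta_M+\frac{CM}{t}.
$$

*(ii) If $\Gamma$ is finite, the term $CM/t$ can be omitted for $t\ge C\log M$.*

*(iii) If $\Gamma$ is infinite, then $\Delta_M(t)\ge1-C\sqrt{t/M}$ for all $t\ge1$.*

*Consequently, for all sufficiently large $M$,*
$$
\begin{cases}
T_M\le C\log M & \text{if }\Gamma=0,\\
cM\le T_M\le CM & \text{if }\Gamma\neq0\text{ is torsion-free},\\
T_M\ge e^{cM} & \text{if }\Gamma\text{ has torsion}.
\end{cases}
$$

**Remark 1.** No model of this class has memory of order $\sqrt M$ or $M^2$. In the third case $T_M$ may be infinite, and no upper bound on it is claimed.

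**Remark 2.** The quantity $\Delta_M$ also controls sliding windows for a population with an arbitrary initial law. The optimal filter at time $t$ is a mixture of the laws of $N_t$ given $N_{t-\ell}$ and the last $\ell$ observations. The law of $N_{t-\ell}$ is within $CM\rho^{t-\ell}$ of stationarity. By convexity, the expected distance between the optimal filter and the stationary filter based on the last $\ell$ observations is at most $\Delta_M(\ell)+CM\rho^{t-\ell}$.

## 4. Collective inference as a limit of data association

### 4.1. Zero dynamics

Let $D^+$ be the space of states from which real invisible flows of every length start. Let $D^-$ be the space of states at which such flows end. With $U_{\mathbb R}$ the real span of $U$, set
$$
D=D^+\cap D^-,\qquad H=D/(D\cap U_{\mathbb R}).
$$
The class of $a\in D$ in $H$ is written $\bar a$. The next lemma is proved in Appendix A.1.

**Lemma 1.** *There is a unique linear map $\Phi$ on $H$ such that $\bar b=\Phi\bar a$ whenever a real invisible flow of length one leads from $a\in D$ to $b\in D$. It is invertible, and it has a rational matrix in a basis of the lattice $\Lambda=\{\bar a:a\in D\cap\mathbb Z^{\mathcal X}\}$.*

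### 4.2. Comparison of the two filters

Consider a single agent, and code its states and observations by indicator vectors. Let $V_t^+$ be the mean square error of the best affine estimate of the state at time $t$ from the first $t$ observations. Let $V_t^-$ be the same error when the initial state is also supplied. These are the errors of two Kalman filters, and they do not depend on $M$. The second main result is proved in Appendix A.6.

**Theorem 2.** *Consider the model of Section 2.1 and the estimate (1)–(2). The limits $V_t^+\downarrow V^+$ and $V_t^-\uparrow V^-$ exist, and:*

*(i) As $M\to\infty$, $M\,\mathsf E|N_t/M-\pi_t^{\rm col}|^2\to V_t^+$ uniformly in $t$.*

*(ii) As $M\to\infty$, $R_M(t)\to V_t^+$ for each fixed $t$, whereas $R_M(t)\to V^-$ uniformly in $t\ge C\log M$.*

*(iii) The largest discrepancy between the two estimates satisfies*
$$
\lim_{M\to\infty}\ \sup_{t\ge1}\ M\,\mathsf E|\pi_t^{\rm col}-\pi_t|^2=V^+-V^- .
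$$

*(iv) $V^+=V^-$ if and only if $\Phi$ has no eigenvalue of modulus greater than one.*

**Remark 3.** After $O(\log M)$ steps, the optimal filter performs like a Kalman filter that was told the initial counts. An unstable mode of $\Phi$ magnifies any error in those counts. Problem (1) permits arbitrarily small real errors, so it never resolves this mode. A nonzero integer error soon exceeds the size of the population, so the optimal filter excludes it.

## 5. Examples

Below, $\delta_x$ is the unit vector of the state $x$.

**Positive emissions or positive transitions:** Take $p(e)=p(x'\mid x)o(z\mid x')$, with either factor everywhere positive. Any two states can be joined to a common state by paths with identical observations. Hence $K$ contains every integer vector of sum zero. By (3) below, $\Gamma=0$ and $H=0$. The memory is $O(\log M)$, and collective inference is asymptotically optimal uniformly in time.

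**A gate that counts entries and exits:** Let $\mathcal X=\{0,1\}$, with all four transitions possible, and let $Z_t=X_t-X_{t-1}$. An invisible step can only move weight between the two loops, so $a\to_1b$ forces $a=b$. Thus $U=0$, $\Gamma\cong\mathbb Z$, and the memory is of order $M$. With known association, each agent reveals its state at its first crossing, and the memory is $O(\log M)$.

**A gate that counts crossings only:** For the same chain, let $Z_t=|X_t-X_{t-1}|$. Now $j(\delta_1-\delta_0)\to_1k(\delta_1-\delta_0)$ exactly when $j-k$ is even. Thus $\Gamma\cong\mathbb Z/2$, and the initial parity of the occupancy is remembered for at least an exponential time.

Suppose that the two crossing probabilities $\alpha,\beta$ differ. For one agent, the observation laws from the two initial states have Hellinger affinity $(\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)})^t$. With known association, the memory is therefore again $O(\log M)$.

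**Failure of collective inference:** Let $X_t$ be independent and uniform on $\{0,1,2\}$, and let $Z_t=X_t+2X_{t-1}$. The only indistinguishable pairs of transitions are $\{0\to2,\,1\to0\}$ and $\{1\to2,\,2\to0\}$. The invisible steps are therefore
$$
j(\delta_0-\delta_1)+k(\delta_1-\delta_2)\ \to_1\ (j+k)(\delta_2-\delta_0).
$$
Hence $\Gamma=0$ and $\Phi=-2$. Once $2^{t-1}>M$, the data determine $N_t$ exactly, so $R_M(t)=0$.

In the form $Q$ of (5), a step from $k(\delta_2-\delta_0)$ costs $30k^2$. Formula (13) then gives $V^+=2/(30\sum_{j\ge1}4^{-j})=1/5$. The limiting risks are thus $2/3$ without data, $1/5$ for collective inference, and $0$ for the optimal filter.

**Anonymity can also help:** In the counterexample of [7], the state in $\mathbb Z/4$ stays or advances with equal probability, and its parity is observed. The filter of a single agent never forgets. However, the states $x$ and $x+1$ can both move to $x+1$ with the same observation. So $K$ contains every integer vector of sum zero, and $T_M=O(\log M)$ for large $M$.

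**Remark 4.** The three middle examples take the form used in [1] when the last edge is taken as the state. Invisible flows of the enlarged model project onto those of the original one, and $\partial^-$ identifies the two groups $\Gamma$ and the two maps $\Phi$. All the cases therefore occur in the model of [1].

## Appendix A. Proofs of the results

The inequalities in Proposition 1 and Theorem 1(i)–(iii) hold for bounded $M$ after enlarging $C$. So $M$ is assumed large where convenient.

### A.1. Proof of Lemma 1 and algebraic preliminaries

Increasing sequences of subgroups of $\mathbb Z^{\mathcal X}$ are eventually constant, as are decreasing sequences of subspaces of $\mathbb R^{\mathcal X}$. Fix $r$ so large that $U$, $K$, $D^+$ and $D^-$ are all determined by the flows of any one length $k\ge r$.

The equations of an invisible flow have integer coefficients, so their integer solutions span the real ones. Hence $U_{\mathbb R}$ consists of the states reachable from $0$ by real invisible flows. Likewise, the span $K_{\mathbb R}$ of $K$ consists of the states that such flows can drive to $0$. Adding a flow of each kind gives the following property.

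**Connection property:** If $a\in K$ and $b\in U$, then $a\to_r b$. If $a\in K_{\mathbb R}$ and $b\in U_{\mathbb R}$, then a real invisible flow of length $r$ and norm at most $C(|a|+|b|)$ leads from $a$ to $b$.

*Proof of Lemma 1.* From $a\in D$ there starts an invisible flow of length $r+1$, and its state at time one lies in $D$. So $a$ has a successor in $D$. In the same way it has a predecessor in $D$. Successors of elements of $U_{\mathbb R}$, including $0$, lie in $U_{\mathbb R}$. Hence $\Phi$ is well defined and surjective, and so invertible. All the spaces and relations involved are rational. ∎

Two inclusions will be used:
$$
\mathrm{Per}\cap K\subset U,\qquad D^+\cap U_{\mathbb R}=D\cap U_{\mathbb R}=D\cap K_{\mathbb R}\subset K_{\mathbb R}. \tag{3}
$$
For the first, subtract $a\to_k0$ from $a\to_ka$, with $k\ge r$ a period. For the second, note that $U_{\mathbb R}\subset D^-$. If $a\in D\cap K_{\mathbb R}$, a flow from $a$ to $0$ stays in $D$. So $\Phi^r\bar a=0$ and $a\in U_{\mathbb R}$. The same argument with time reversed gives $D\cap U_{\mathbb R}\subset K_{\mathbb R}$.

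For an invisible flow $v$ of length $t$, the states $n_s(v)$ with $r\le s\le t-r$ lie in $D$. Their classes $\bar n_s(v)$ evolve by $\Phi$. Let $H^{\rm c}\subset H$ be the rational invariant subspace belonging to the eigenvalues that are roots of unity.

**Lemma 2.** *Let $v$ be an integer invisible flow of length $t\ge C\log M$ with $|v|_\infty\le M$.*

*(a) $\bar n_r(v)\in H^{\rm c}$.*

*(b) If $\bar n_r(v)=0$, then the class of $n_t(v)$ modulo $U$ lies in $\Gamma_0$.*

*(c) If $\Gamma$ is finite, then $H^{\rm c}=0$.*

*Proof.* (a) The following facts about the logarithmic Weil height of nonzero algebraic numbers are used [16, §1.5]:

- $\mathrm{ht}(\omega^k)=k\,\mathrm{ht}(\omega)$ for $k\ge0$, and $\mathrm{ht}(\alpha/\beta)\le\mathrm{ht}(\alpha)+\mathrm{ht}(\beta)$.
- An integer combination of fixed algebraic numbers, with coefficients $O(M)$, has height $O(\log M)$.
- $\mathrm{ht}(\omega)>0$ unless $\omega$ is a root of unity (Kronecker's theorem).

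Triangularize $\Phi$ on $H/H^{\rm c}$. This gives a basis of complex linear forms $f_i$, with algebraic coefficients, such that $f_i\circ\Phi-\omega_if_i$ is a combination of $f_1,\dots,f_{i-1}$. No $\omega_i$ is zero or a root of unity.

Suppose $\bar n_r\notin H^{\rm c}$, and take the first $i$ with $f_i(\bar n_r)\ne0$. The earlier forms vanish along the whole orbit, so
$$
\omega_i^{\,t-2r}=f_i(\bar n_{t-r})/f_i(\bar n_r).
$$
Both classes are points of $\Lambda$ of norm $O(M)$. Hence $(t-2r)\,\mathrm{ht}(\omega_i)=O(\log M)$, which is impossible when $C$ is large.

(b) The states at the times $r,2r,\dots$ up to $t-r$ lie in $U_{\mathbb R}\cap\mathbb Z^{\mathcal X}$, in which $U$ has finite index. So two of them, $a=n_s$ and $n_{s'}$ with $s'-s\ge r$, agree modulo $U$. Adding $0\to_{s'-s}a-n_{s'}$ to $a\to_{s'-s}n_{s'}$ shows that $a\in\mathrm{Per}$.

Follow this periodic flow from time $s$ to time $t$. It reaches some $b\in\mathrm{Per}\cap U_{\mathbb R}$, whose class lies in $\Gamma_0$. Subtracting it from $v$ on $[s,t]$ gives $n_t-b\in U$.

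(c) If $H^{\rm c}\ne0$, there are a rational $a\in D\setminus U_{\mathbb R}$ and $k\ge r$ with $\Phi^k\bar a=\bar a$. An invisible flow of length $k$ then leads from $a$ into $a+U_{\mathbb R}$, and it can be corrected to end at $a$. It can be chosen rational. Clearing denominators gives an element of $\Gamma$ of infinite order. ∎

### A.2. Law of the edge counts

For a nonnegative integer flow $w$ of mass $M$ with states $n_s$, the probability that $W=w$ is
$$
F(w)=M!\prod_x\frac{\mu(x)^{n_0(x)}}{n_0(x)!}\ \prod_{s=1}^t\Big(\prod_x n_{s-1}(x)!\prod_e\frac{p(e)^{w_s(e)}}{w_s(e)!}\Big). \tag{4}
$$
The Gamma function extends $F$ analytically to flows whose entries have positive real part.

Let $\bar w$ be the constant flow $\bar w_s(e)=\mu(e^-)p(e)$. For a flow $v$ of mass zero, define $\xi_s(v)(e)=v_s(e)-p(e)\,n_{s-1}(v)(e^-)$ and
$$
Q(v)=\sum_x\frac{n_0(v)(x)^2}{\mu(x)}+\sum_{s=1}^t\sum_e\frac{\xi_s(v)(e)^2}{\bar w_s(e)}. \tag{5}
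$$
The associated bilinear form satisfies $|Q(u,v)|\le C\sum_s|u_s||v_s|$.

**Lemma 3.** *The following hold uniformly in $t$, for flows $v$ of mass zero.*

*(a) $c|v|^2\le Q(v)\le C|v|^2$.*

*(b) For $u=W-M\bar w$, one has $\mathsf E\,Q(u,v)^2=MQ(v)$ and*
$$
\mathsf P(|u|_\infty>B)\le Cte^{-2B^2/M}\quad\text{for all }B>0. \tag{6}
$$

*(c) There is $\varepsilon_0>0$ with the following property. If $w=M\bar w+u$ has mass $M$ and $|u_s|\le\varepsilon_0M$ whenever $v_s\neq0$, then*
$$
\partial_v\log F(w)=-\frac{Q(u,v)}M+O\Big(\sum_s|v_s|\Big(\frac1M+\frac{|u_s|^2}{M^2}\Big)\Big), \tag{7}
$$
$$
\partial_v^2\log F(w)=-\frac{Q(v)}M+O\Big(\sum_s|v_s|^2\,\frac{1+|u_s|}{M^2}\Big). \tag{8}
$$
*Formula (8) also holds for complex $u$.*

*Proof.* (a) The upper bound is immediate. The states satisfy $n_s=n_{s-1}P+\partial^+\xi_s$, and all these vectors have sum zero. On such vectors $P^k$ has norm at most $C\rho^k$. Young's convolution inequality gives $\sum_s|n_s|^2\le CQ(v)$, and hence $|v|^2\le CQ(v)$.

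(b) The entries of $\xi_s(v)$ sum to zero over the edges leaving any given state. So an agent with initial state $X_0$ and edges $E_s$ contributes
$$
\frac{n_0(v)(X_0)}{\mu(X_0)}+\sum_s\frac{\xi_s(v)(E_s)}{\bar w_s(E_s)}
$$
to $Q(u,v)$. These are martingale differences with total variance $Q(v)$. The bound (6) is Hoeffding's inequality with a union bound.

(c) For $\mathrm{Re}\,y\ge1$, the first two derivatives of $\log y!$ are $\log y+O(|y|^{-1})$ and $y^{-1}+O(|y|^{-2})$. Up to $O(\sum_s|v_s|/M)$, the derivative $-\partial_v\log F(w)$ therefore equals
$$
\sum_xn_0(v)(x)\log\frac{n_0(w)(x)}{M\mu(x)}+\sum_{s,e}v_s(e)\log\frac{w_s(e)}{p(e)\,n_{s-1}(w)(e^-)}. \tag{9}
$$
The logarithms vanish at $w=M\bar w$, and expanding them gives (7). The same computation with second derivatives gives (8). ∎

Any linear form $\langle g,u\rangle$ equals $Q(u,v)$ for some $v$ with $Q(v)\le C|g|^2$, by (a). Thus (b) gives
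$$
\mathsf E\langle g,W-M\bar w\rangle^2\le CM|g|^2 . \tag{10}
$$

### A.3. Optimal flows

Let $L_t$ be the space of real invisible flows of length $t$, and let $L_t^0$ be the subspace with $n_0=0$. A flow in $L_t$ is called *optimal* if it is $Q$-orthogonal to $L_t^0$. Equivalently, it minimizes $Q$ among the invisible flows with the same initial state. Since (5) is a sum over steps, every final segment of an optimal flow is optimal.

**Lemma 4.** *Let $v$ be the optimal flow of length $t$ starting from $a\in K_{\mathbb R}$.*

*(a) $|v_s|\le C\rho^s|a|$.*

*(b) Suppose that $a\in K$, that $|a|\le2M$, and that $t\ge C\log M$ is a multiple of $r$. Then there is an integer invisible flow $\hat v$ from $a$ to $0$ with $|\hat v-v|_\infty\le C$.*

*Proof.* (a) Subtract from $v$ a flow that drives $a$ to $0$ in $r$ steps and then vanishes. The difference starts at $0$, so its states lie in $U_{\mathbb R}$. Up to time $t-r$ they also lie in $D^+$. By (3),
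$$
n_s(v)\in K_{\mathbb R}\quad(s\le t-r),\qquad n_s(v)\in U_{\mathbb R}\quad(s\ge r).
$$

Let $S_s=\sum_{k>s}|v_k|^2$. For $s=0$ or $s\le t-r$, compare the segment after time $s$ with a flow that drives $n_s(v)$ to $0$ in $r$ steps. Optimality and Lemma 3(a) give $S_s\le C|n_s(v)|^2$. Thus $S_0\le C|a|^2$, and
$$
S_s\le C|v_s|^2=C(S_{s-1}-S_s)\qquad(1\le s\le t-r).
$$
So $S_s$ decays geometrically up to time $t-r$. It is nonincreasing during the last $r$ steps.

(b) The lattice $K\cap U$ spans $K_{\mathbb R}\cap U_{\mathbb R}$. Put $a_0=a$. For $0<jr<t-r$, choose $a_j\in K\cap U$ within $C$ of $n_{jr}(v)$. For $jr=t-r$, put $a_j=0$, which is within $C$ of $n_{jr}(v)$ by (a). On the last $r$ steps take $\hat v=0$.

Consider any earlier block of $r$ steps. By the connection property, a bounded real invisible correction makes $v$ lead from $a_j$ to $a_{j+1}$ on this block. The same property gives an integer invisible flow with these endpoints. Such integer flows form a translate of a fixed lattice, which has full rank in the space of real invisible flows from $0$ to $0$. One of them is therefore within $C$ of the corrected block. Concatenating these flows gives $\hat v$. ∎

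### A.4. Proof of Proposition 1

Two integer flows with the same initial state and the same observations end in the same coset of $U$. So $\mathsf P(N_t\in\cdot\mid N_0,Y)$ is concentrated on $N_t+U$. Evaluating both filters on this coset gives the lower bound.

For the upper bound, let $[N_0]$ be the class of $N_0$ modulo $K$. It will be shown that
$$
\mathsf E\,\big\|\mathsf P(N_t\in\cdot\mid N_0,Y)-\mathsf P(N_t\in\cdot\mid[N_0],Y)\big\|\le C\eta_M\qquad(t\ge C\log M). \tag{11}
$$
This suffices. The expected distance between $\mathsf P(N_t\in\cdot\mid[N_0],Y)$ and $\mathsf P(N_t\in\cdot\mid Y)$ is at most $\mathsf P(N_0-N_0'\notin K)$. Moreover, if $a\to_tb$ with $t\ge r$, then $a\in K$ exactly when $b\in U$.

**A logarithmic horizon:** First let $t=t_0$ be the smallest length allowed in Lemma 4(b). Put $B=\sqrt M\log M$, and call a flow $w$ *typical* if $|w-M\bar w|_\infty\le B$. By (6), $W$ is atypical with probability $O(M^{-2})$. Call a possible value of $(N_0,Y)$ *good* if, given that value, $W$ is typical with probability at least $1-1/M$. By Markov's inequality, $(N_0,Y)$ is good with probability $1-O(1/M)$.

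Let $(n,y)$ and $(n',y)$ be good, with $a=n'-n\in K$. Then $|a|\le CB$. Let $\nu$ and $\nu'$ be the two conditional laws of $W$. They are the normalized restrictions of $F$ to their supports $\mathcal S$ and $\mathcal S'$. Take $v$ and $\hat v$ from Lemma 4, so that $\sum_s|\hat v_s|\le CB$.

Let $\mathcal S_0$ be the set of $w\in\mathcal S$ such that $w$ or $w+\hat v$ is typical. For large $M$, the set $\mathcal S_0+\hat v$ lies in $\mathcal S'$ and contains all its typical elements. For $w=M\bar w+u\in\mathcal S_0$, integration of (7) gives
$$
\log\frac{F(w+\hat v)}{F(w)}=-\frac{Q(u,\hat v)}M-\frac{Q(\hat v)}{2M}+O(\eta_M).
$$
If $w,\tilde w\in\mathcal S_0$, then $w-\tilde w\in L_t^0$. Since $v$ is optimal,
$$
|Q(w-\tilde w,\hat v)|=|Q(w-\tilde w,\hat v-v)|\le CtB\le CM\eta_M .
$$
Hence $\nu'(w+\hat v)=\kappa\,(1+O(\eta_M))\,\nu(w)$ on $\mathcal S_0$, with $\kappa$ independent of $w$. Both $\nu(\mathcal S_0)$ and $\nu'(\mathcal S_0+\hat v)$ lie in $[1-1/M,1]$, so $\kappa=1+O(\eta_M)$. Translation by $\hat v$ preserves the final state. The laws of $N_t$ under $\nu$ and $\nu'$ are therefore within $C\eta_M$.

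Now average over $n'$ drawn from the law of $N_0$ given $([N_0],Y)$. The pair $(n',Y)$ has the same law as $(N_0,Y)$, so it is good with probability $1-O(1/M)$. This proves (11) at $t_0$.

**Longer horizons:** For $t>t_0$, both conditional laws of $(N_t,Y_{t_0+1},\dots,Y_t)$ arise from those of $N_{t_0}$ through the same Markov kernel. This does not increase their distance. Conditioning two joint laws on some of their coordinates increases the distance by at most a factor of two, in expectation under either law. So (11) holds for all $t\ge t_0$. ∎

### A.5. Proof of Theorem 1

Let $\zeta$ and $\zeta'$ be the classes of $N_t$ and $N_t'$ modulo $U$. By Proposition 1, it is enough to estimate $\mathsf P(\zeta=\zeta')$.

#### A.5.1. Upper bounds

One may assume $t\ge C\log M$, since the upper bound in (i) is otherwise trivial. The Cauchy–Schwarz inequality, applied conditionally on $Y$ within each coset of $\Gamma_0$, gives the first inequality below. Lemma 2(b), applied to $v=W-W'$, gives the second:
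$$
\mathsf P(\zeta=\zeta')\ge\frac1\theta\,\mathsf P(\zeta-\zeta'\in\Gamma_0)\ge\frac1\theta\,\mathsf P(\bar n_r(v)=0).
$$
If $\Gamma$ is finite, the last probability is one by Lemma 2(a) and (c). This proves (ii).

In general, choose $k$ such that $\Phi^k$ is unipotent on $H^{\rm c}$. By Lemma 2(a), $j\mapsto\bar n_{r+kj}(v)$ is a $\Lambda$-valued polynomial of degree less than $d$. Let $m=\lfloor(t-2r)/(kd)\rfloor$ and
$$
A_i=\frac1m\sum_{j=im}^{(i+1)m-1}\bar n_{r+kj}(v),\qquad 0\le i<d .
$$
Suppose that the polynomial is nonzero, of degree $q$. Its $q$-th difference is a nonzero constant $b\in\Lambda$, and the $q$-th difference of $(A_i)$ equals $m^qb$. Thus $\max_i|A_i|\ge c$.

Extend the projection $D\to H$ linearly to $\mathbb R^{\mathcal X}$. Applying (10) to both $W$ and $W'$ gives $\mathsf E|A_i|^2\le CM/m$. By Chebyshev's inequality, $\mathsf P(\bar n_r(v)\ne0)\le CM/t$. This proves the upper bound in (i).

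#### A.5.2. Linear lower bound

Write $\mathsf p(y,j)=\mathsf P(Y=y,\zeta=j)$. For $a\in\mathrm{Per}$, let $\epsilon(a)$ be the distance between the laws of $(Y,\zeta)$ and $(Y,\zeta-a)$. Both lower bounds start from
$$
\mathsf P(\zeta=\zeta')\le\sum_y\max_j\mathsf p(y,j). \tag{12}
$$

Suppose that $a$ has infinite order in $\Gamma$. Along the orbit of a maximizing $j$ under translation by $a$, the values $\mathsf p(y,\cdot)$ tend to zero. Telescoping along the orbit shows that the right side of (12) is at most $\epsilon(a)$.

Let $v$ be a periodic integer invisible flow through $a$, with its phase chosen so that $n_t(v)=a$. Then $\epsilon(a)$ is at most the distance between the laws of $W$ and $W-v$. That distance is $\mathsf E(1-F(W+v)/F(W))^+$, with $F$ taken to be zero at flows with a negative entry.

Let $t\le M$ and $u=W-M\bar w$. Outside an event of probability $Cte^{-cM}$, formula (7) gives
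$$
\Big|\log\frac{F(W+v)}{F(W)}\Big|\le\frac{|Q(u,v)|}M+\frac{Ct}M+\frac{C|u|^2}{M^2}.
$$
Here $\mathsf E\,Q(u,v)^2\le CMt$ and $\mathsf E|u|^2\le CMt$. Hence $\epsilon(a)\le C\sqrt{t/M}$. This proves (iii), which is trivial for $t>M$.

#### A.5.3. Exponential lower bound

It suffices to prove $\epsilon(a)\le Cte^{-cM}$ for one representative $a\in\mathrm{Per}$ of each class in $\Gamma_0$. Summing over the $\theta$ translates of the maximizer then bounds the right side of (12) by $1/\theta+Cte^{-cM}$.

The shift by $a$ will be made in many local steps, each by a fraction of an integer flow. The next lemma shows that one such step has an exponentially small effect. Its proof is the usual contour estimate for the trapezoidal rule [17].

**Lemma 5.** *Fix $C_1$. There is $A\ge2$ such that the following holds for every sufficiently small fixed $\varepsilon>0$ and all large $M$. Let $\gamma\neq0$ be an integer invisible flow with $|\gamma|\le C_1$. Let $w$ be a positive real flow of mass $M$ with $|w_s-M\bar w_s|_\infty\le\varepsilon M$ whenever $\gamma_s\ne0$. Then $g(h)=F(w+h\gamma)$ satisfies, uniformly in $x\in\mathbb R$,*
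$$
\sum_{h\in x+\mathbb Z,\ |h|\le A\varepsilon M}g(h)=\big(1+O(e^{-cM})\big)\int_{-A\varepsilon M}^{A\varepsilon M}g(h)\,dh ,
$$
*where the constants may depend on $C_1$ and $\varepsilon$.*

*Proof.* By (7), $|(\log g)'(0)|\le C\varepsilon$. Suppose that $A\varepsilon$ is small. For $|h|\le3A\varepsilon M$, formula (8) gives $(\log g)''(h)\le-c/M$ when $h$ is real, and $|(\log g)''(h)|\le C/M$ when $h$ is complex.

Choose $A$ large, independently of $\varepsilon$. Then $g\le e^{-c\varepsilon^2M}g(0)$ within distance one of $\pm A\varepsilon M$. The integral in the statement is at least $c\,g(0)$. Since $(\log g)'$ is real on the real axis,
$$
|g(h+iy)|\le g(h)\,e^{Cy^2/M}\le g(h)\,e^{\pi|y|}\qquad(|h|\le A\varepsilon M+1,\ |y|\le\varepsilon M).
$$

Let $\alpha,\beta\in x+\frac12+\mathbb Z$ be adjacent to the first and last points of summation, on the outside. Let $\mathcal C_\pm$ run from $\alpha$ to $\beta$ along three sides of the rectangle of height $\pm\varepsilon M$. By the residue theorem,
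$$
\sum_h g(h)-\int_\alpha^\beta g=\sum_\pm\int_{\mathcal C_\pm}\frac{g(z)\,dz}{e^{\mp2\pi i(z-x)}-1}.
$$
On these contours the denominators have modulus at least $\frac12e^{2\pi|\mathrm{Im}\,z|}$. The vertical sides contribute at most $C(g(\alpha)+g(\beta))$. The horizontal sides contribute at most $Ce^{-\pi\varepsilon M}\int_\alpha^\beta g$. These terms, and the effect of moving the endpoints to $\pm A\varepsilon M$, are exponentially small relative to the integral. ∎

**Decomposition of the shift:** Take $v$ as in A.5.2, with a period $k\ge r$. Since $\theta a\in U$, an integer invisible flow $v^0$ of length $k$ leads from $0$ to $\theta a$. Follow $v^0$ by $\theta v-v^0$, where one period of $v$ from $a$ to $a$ is used. The result is an integer invisible flow of length $2k$ from $0$ to $0$. Its translates by multiples of $k$ add up to $\theta v$.

Restrict these translates to $[0,t]$ and discard those that vanish. This gives
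$$
v=\frac1\theta\sum_{j=1}^J\gamma^j,\qquad J\le t+2,
$$
where each $\gamma^j$ is integer and invisible, $|\gamma^j|\le C$, and $n_t(\gamma^j)\in U$. Number the even translates first and the odd translates afterwards. Within each of the two groups, the time intervals are disjoint.

**Successive moves:** Let $f$ be a $[0,1]$-valued function of $(Y,\zeta)$, regarded as a function on the set $\mathcal L$ of all integer flows of mass $M$. It is invariant under translation by each $\gamma^j$. Put $v^{(j)}=\theta^{-1}\sum_{i\le j}\gamma^i$. For a profile of small radii $(\varepsilon_s)$, consider
$$
\Sigma_j=\sum F(w)\,f(w-v^{(j)}),
$$
where the sum is over $w\in\mathcal L+v^{(j)}$ with $|w_s-M\bar w_s|_\infty\le\varepsilon_sM$ for all $s$.

Suppose that the profile equals $\varepsilon$ on the interval of $\gamma^j$. Split $\Sigma_{j-1}$ along the lines $w+\mathbb Z\gamma^j$, choosing each base point $w$ among the terms of the sum. The value of $f$ is constant on a line, and the terms that occur have $|h|\le2\varepsilon M$. Apply Lemma 5 to each line, with $x=0$ and $x=1/\theta$. The shifted lines are disjoint, so
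$$
\Sigma_j\ge(1-Ce^{-cM})\,\Sigma_{j-1},
$$
provided that the radii on this interval are raised to $A'\varepsilon$ in $\Sigma_j$. Here $A'=1+A\max_j|\gamma^j|_\infty$.

Start from a sufficiently small constant profile $\varepsilon$, and make the moves of the first group. Raise all the radii to $A'\varepsilon$, which can only increase the sum, and make the moves of the second group. No radius ever exceeds $(A')^2\varepsilon$.

By (6), $\Sigma_0\ge\mathsf Ef(W)-Cte^{-cM}$. Since $v^{(J)}=v$ is an integer flow, $\Sigma_J\le\mathsf Ef(W-v)$. Therefore
$$
\mathsf Ef(W-v)\ge\mathsf Ef(W)-Cte^{-cM}
$$
for every $f$. This is the required bound on $\epsilon(a)$, and it completes (i). The three cases for $T_M$ follow from (i)–(iii). ∎

### A.6. Proof of Theorem 2

Let $u=W-M\bar w$. For a subspace $L\subset L_t$, let $\Pi_L$ be the $Q$-orthogonal projection onto $L$, and let $(v^i)$ be a $Q$-orthonormal basis of $L$. By Lemma 3(b),
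$$
\frac1M\,\mathsf E|n_t(\Pi_Lu)|^2=\sum_i|n_t(v^i)|^2=:V(L), \tag{13}
$$
and $\Pi_Lu$ is uncorrelated with $u-\Pi_Lu$. So $N_t-n_t(\Pi_Lu)$ is the best affine estimate of $N_t$ from the class of $u$ modulo $L$.

Knowing $u$ modulo $L_t$ is the same as knowing $Y$. Knowing $u$ modulo $L_t^0$ is the same as knowing $(N_0,Y)$. These identities hold for one agent as well, so $V_t^+=V(L_t)$ and $V_t^-=V(L_t^0)$.

#### A.6.1. Risk of collective inference

By stationarity, the window may be taken to be $[0,\ell]$. Among the path laws with given edge marginals $w$, the divergence in (1) is minimized by the Markov law. The minimum is the convex function
$$
\mathcal J(w)=\sum_xn_0(x)\log\frac{n_0(x)}{\mu(x)}+\sum_{s,e}w_s(e)\log\frac{w_s(e)}{p(e)\,n_{s-1}(e^-)} .
$$
Its derivative is (9) with $M=1$. Thus, for small flows $y$ of mass zero and uniformly in $\ell$,
$$
\partial_v\mathcal J(\bar w+y)=Q(y,v)+O(|v||y|^2),\qquad c|y|^2\le\mathcal J(\bar w+y)\le C|y|^2 .
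$$

Let $\bar w+y^*$ be the flow of the solution of (1), and put $y=u/M$. The flow $\bar w+y$ is feasible. If $|y|$ is small, convexity therefore gives $|y^*|\le C|y|$. The minimizer then has positive entries, and its first-order condition gives $|\Pi_{L_\ell}y^*|\le C|y|^2$. Since $y^*-y\in L_\ell$,
$$
|y^*-(y-\Pi_{L_\ell}y)|\le C|y|^2 .
$$
Hence $\pi^{\rm col}_t$ is within $C|y|^2$ of the best affine estimate of $N_t/M$. This last bound is trivially true when $|y|$ is not small.

Now $M\,\mathsf E|y|^4\le C\ell^2/M\to0$. So the normalized risk of collective inference is $V^+_{\min(t,\ell_M)}+o(1)$, uniformly in $t$. Part (i) follows once $V_t^+$ is known to converge, which is shown next.

#### A.6.2. Fixed horizon

Fix $t$, and let $L$ be $L_t$ or $L_t^0$. Let $v\in L$ be an integer flow, and let $f$ be a function of $u$ modulo $L$ with $|f|\le1$. For $w$ typical in the sense of A.4, formula (7) gives
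$$
F(w+v)=F(w)\Big(1-\frac{Q(u,v)}M+O\Big(\frac{\log^2M}M\Big)\Big).
$$
Multiply by $f$ and sum over the typical $w$. Since $f$ is invariant under translation by $v$, the left side is $\mathsf Ef+O(M^{-2})$. It follows that $|\mathsf E[f\,Q(u,v)]|=O(\log^2M)$, uniformly in $f$.

Thus $\mathsf E[Q(u,v)\mid u\bmod L]$ has $L^1$ norm $O(\log^2M)$. Its $L^4$ norm is $O(\sqrt M)$, so its $L^2$ norm is $o(\sqrt M)$. Integer flows span $L$, so the same holds for $\mathsf E[\Pi_Lu\mid u\bmod L]$. The normalized optimal risk given $u$ modulo $L$ therefore tends to $V(L)$.

In particular, $R_M(t)\to V_t^+$, and the normalized risk $R_M^0(t)$ given $(N_0,Y)$ tends to $V_t^-$. By stationarity and the Markov property, $R_M$ is nonincreasing, $R_M^0$ is nondecreasing, and $R_M^0(k)\le R_M(t)$ for all $k$ and $t$. Hence the monotone limits $V^\pm$ exist, and
$$
\liminf_{M\to\infty}\ \inf_tR_M(t)\ge V^- . \tag{14}
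$$

#### A.6.3. Long horizon

Let $H^{\le}$ be the invariant subspace belonging to the eigenvalues of $\Phi$ of modulus at most one. For $t\ge2r$, put
$$
L_t^{\le}=\{v\in L_t:\bar n_r(v)\in H^{\le}\}\supset L_t^0 .
$$
By Lemma 2(a), for $t\ge C\log M$ the data determine $u$ modulo $L_t^{\le}$. So $R_M(t)\le V(L_t^{\le})$. In view of (14), part (ii) follows from
$$
V(L_t^{\le})-V_t^-\to0\qquad(t\to\infty). \tag{15}
$$

The orthogonal complement of $L_t^0$ in $L_t^{\le}$ has dimension at most $d$ and consists of optimal flows. If (15) fails, there are arbitrarily long optimal flows in $L_t^{\le}$ with $Q=1$ and with final state of norm at least $c$. Shift them to end at time $0$, and take a pointwise limit along a subsequence. The limit is a square-summable invisible flow $v$ on $(-\infty,0]$. Its final state is nonzero, and all its final segments are optimal.

The classes $\bar n_s(v)$, $s\le-r$, lie in $H^{\le}$ and tend to zero as $s\to-\infty$. On $H^{\le}$, all eigenvalues of $\Phi^{-1}$ have modulus at least one, so these classes vanish. By (3), $n_s(v)\in K_{\mathbb R}$. Lemma 4(a) now bounds the final state by $C\rho^{|s|}|n_s(v)|$, which tends to zero. This contradiction proves (15).

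For part (iii), orthogonality and part (i) give
$$
M\,\mathsf E|\pi_t^{\rm col}-\pi_t|^2=V_t^+-R_M(t)+o(1),
$$
uniformly in $t$. Fix $k$. The right side tends to zero for $t\le k$, and by (14) it is at most $V_k^+-V^-+o(1)$ for $t>k$. At $t=\lceil C\log M\rceil$ it tends to $V^+-V^-$. Letting $k\to\infty$ proves (iii).

#### A.6.4. The eigenvalue criterion

If $H^{\le}=H$, then $L_t^{\le}=L_t$, and (15) gives $V^+=V^-$.

Otherwise, choose $h\neq0$ in $H$ such that $\Phi^{-k}h\to0$ geometrically. Let $\iota:H\to D$ be a linear choice of representatives. For every $h'\in H$, an invisible flow of length $r$ leads from $\iota h'$ to $\iota\Phi^rh'$, because its endpoint can be corrected within $U_{\mathbb R}$. This flow can be chosen linear in $h'$. Concatenation gives a square-summable invisible flow on $(-\infty,0]$ that ends at $\iota h\notin U_{\mathbb R}$.

Let $v$ consist of its last $t$ steps, and let $v^\perp=v-\Pi_{L_t^0}v$. Then $Q(v^\perp)\le C$. Flows in $L_t^0$ end in $U_{\mathbb R}$, so $|n_t(v^\perp)|\ge\mathrm{dist}(\iota h,U_{\mathbb R})>0$. By (13),
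$$
V_t^+-V_t^-\ge\frac{|n_t(v^\perp)|^2}{Q(v^\perp)}\ge c
$$
for all $t$. Hence $V^+>V^-$, which proves (iv). ∎
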